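# A Short Proof of the Transformation of the Generalized Traveling-Salesman Problem into the Standard Traveling-Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider the generalized traveling-salesman problem (GTSP) on a complete directed graph with a fixed home city, possibly intersecting clusters, and costs that satisfy the triangle inequality. Lien, Ma, and Wah reduced it to a single instance of the standard traveling-salesman problem (TSP) on a directed graph that need not be complete. Every tour of that instance yields a GTSP solution of no greater cost, and every optimal tour yields an optimal solution. We prove this theorem with one construction and one short lemma, using no intermediate instance, no penalty constant, and no case analysis. The simplification comes from allowing a tour to enter a cluster any number of times. For nonintersecting clusters, a separate short argument also recovers their cost-preserving one-to-one correspondence between tours and solutions that visit each cluster once.

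**Keywords:** Cluster, directed graph, generalized traveling-salesman problem, Hamiltonian cycle, shortcutting, transformation.

## 1. Introduction

The *Standard Traveling-Salesman Problem* (TSP) asks for a cheapest cycle through all the nodes of a graph. The *Generalized Traveling-Salesman Problem* (GTSP) specifies a family of clusters of cities and asks only for a cheapest cycle that meets every cluster. For example, a buyer who needs several products must reach, for each product, some city that sells it. Since one city may sell several products, the clusters may intersect.

Both problems are NP-hard, and a transformation of the GTSP into the TSP makes TSP algorithms available for both. If these algorithms are heuristics, the transformation should give a meaning to every tour, not just to the optimal ones. Lien, Ma, and Wah [1] found such a transformation for costs that satisfy the triangle inequality. They first make the clusters disjoint, and then replace each cluster of $p$ cities by a subgraph of $3p+1$ nodes that a tour must traverse in a single visit. Their proof takes eight lemmas and two theorems.

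Later transformations also insist on a single visit. Noon and Bean [2], whose argument is the shortest earlier one that we know, use $p$ nodes per cluster and add a large penalty to every edge between clusters; Behzad and Modarres [3] proceed similarly. One must pass to disjoint clusters that are visited exactly once, choose the penalty, show that it excludes repeated visits from optimal tours, and subtract it again. Tours with repeated visits still exist, and they need not describe routes in the original graph. Dimitrijević and Šarić [4] use $2p$ nodes and $p$ penalized edges per cluster. Glynn, Haythorpe, and Moeini [5] avoid penalties with subgraphs of $2p-1$ nodes (six if $p=3$). Their verification depends on the parity of $p$ and, for even $p$, treats five classes of entry nodes.

Our starting point is that the GTSP does not require a single visit. It is enough that *each visit ends at the city where it began*. Two oppositely directed rings enforce this, because a tour that moves along the first ring must retrace the same steps along the second. Every tour is then a closed walk in the original graph with the same cost, and it remains only to skip repeated cities. The resulting instance is twice as large as that of Noon and Bean, but there is no penalty to choose and no class of bad tours to exclude.

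We do not claim the pair of rings as new. For $p=3$, the subgraph and its entry-exit property appear in the textbook proof that the directed Hamiltonian cycle problem is NP-complete [6]. The closest earlier GTSP transformation is [4], which to our recollection uses the same two rings with the penalty on the edges between them. (We describe [4] and [6] from memory, apart from the counts for [4], which are reported in [5].) Copying a city once for each cluster that contains it is an idea of [1]. What we add is the observation that the rings prove the whole theorem of [1] with no penalty, together with the short proof below.

## 2. Preliminaries

Let $G=(V,E)$ be a complete directed graph with $|V|\ge 3$, whose nodes we call *cities*. Its edges have real costs $d$ such that $d(x,y)+d(y,z)\ge d(x,z)$ for all distinct cities $x,y,z$. The *clusters* $C_0,C_1,\ldots,C_m$ are nonempty sets with union $V$. They may intersect, except that $C_0$ consists of a single home city that lies in no other cluster. We write

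$$C_i=\{v_{i,0},v_{i,1},\ldots,v_{i,p_i-1}\},$$

and read the second subscript modulo $p_i$. A city that lies in several clusters thus has several names. We put $N=p_0+p_1+\cdots+p_m$.

A *tour* of a directed graph is a cycle that visits every node exactly once. A *g-tour* of $G$ is a cycle, without repeated cities, that meets every cluster. When the clusters are nonintersecting, a g-tour is *nonredundant* if it contains exactly one city of each cluster. The cost of a cycle is the sum of its edge costs.

(The formal definition in [1] also asks a g-tour to have at least $m+1$ edges. This is automatic for nonintersecting clusters. For intersecting clusters it must be dropped, as it is in the abstract and in Theorem 6 of [1].)

We set $d(x,x)=0$. The triangle inequality then holds for all triples of cities, distinct or not. The only new nontrivial requirement is $d(x,y)+d(y,x)\ge 0$ for $x\ne y$, and a third city $z$ gives

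$$d(x,y)+d(y,x)+d(x,z)\ \ge\ d(x,y)+d(y,z)\ \ge\ d(x,z).$$

We regard a *closed walk* as a cyclic sequence of cities, possibly with repetitions, whose cost is the sum of $d$ over consecutive entries. The triangle inequality is used only in the following form.

> **Shortcutting.** Deleting an entry of a closed walk does not increase its cost, and repeating an entry in place does not change its cost.

## 3. The transformations

Section 3.1 contains the entire proof of the main theorem. Section 3.2 is independent of it and supplies the additional one-to-one correspondence stated in Theorem 10 of [1].

### 3.1. The two-ring transformation.

We transform $G$ into a directed graph $H$ with $2N$ nodes. For each cluster $C_i$, the graph $H$ has a *block* consisting of nodes $a_{i,j}$ and $b_{i,j}$, for $0\le j<p_i$. The edges are as follows.

(i) For all $i$ and $j$, there are *internal* edges of zero cost

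$$a_{i,j}\to a_{i,j+1},\qquad a_{i,j}\to b_{i,j},\qquad b_{i,j+1}\to b_{i,j}.$$

(ii) For all $i\ne k$ and all $j$ and $l$, there is an *external* edge $b_{i,j}\to a_{k,l}$ of cost $d(v_{i,j},v_{k,l})$.

If $p_i=1$, two of the edges in (i) are loops, which no tour uses. Like the TSP instance of [1], the graph $H$ is not complete. Figure 1 shows one block.

```
    |           |           |          external edges in
    v           v           v
   a_0  ---->  a_1  ---->  a_2  ---->  (a_0)
    |           |           |
    v           v           v
   b_0  <----  b_1  <----  b_2  <----  (b_0)
    |           |           |
    v           v           v          external edges out
```

*Figure 1. The block of a cluster of three cities, with the subscript $i$ omitted. A tour may cover it in one visit, such as $a_1a_2a_0b_0b_2b_1$, or in several, such as $a_0a_1b_1b_0$ and $a_2b_2$.*

Lemma 1 says that each visit to a block ends at the city where it began.

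**Lemma 1.** *If a tour $T$ of $H$ enters $a_{i,j}$ by an external edge, then the next external edge of $T$ starts at $b_{i,j}$.*

**Proof.** We omit the subscript $i$. Exactly two edges leave $a_k$, exactly two edges enter $b_k$, and $a_k\to b_k$ is one of each pair. Hence, for every $k$,

$$T\text{ uses }a_k\to a_{k+1}\iff T\text{ avoids }a_k\to b_k\iff T\text{ uses }b_{k+1}\to b_k. \tag{1}$$

After entering $a_j$, the tour follows $a_j\to\cdots\to a_{j+r}$ for some $r\ge0$ and then crosses to $b_{j+r}$. By (1), it continues along $b_{j+r}\to\cdots\to b_j$. Since it entered $a_j$ from outside, it avoids $a_{j-1}\to a_j$, so by (1) it avoids $b_j\to b_{j-1}$. Every other edge leaving $b_j$ is external. ∎

Theorem 2 is the main result of [1], with $H$ as the TSP instance. The graph $H$ and the conversions in the proof are all computable in polynomial time.

**Theorem 2.** *Let $G$ be as in Section 2, with possibly intersecting clusters. Then $H$ has a tour, and every tour of $H$ can be transformed into a g-tour of $G$ of no greater cost. If the tour is optimal, then so is the g-tour, and their costs are equal.*

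**Proof.** Let $T$ be a tour of $H$. Go around $T$ and record the city $v_{i,j}$ whenever an external edge enters $a_{i,j}$. By Lemma 1, the external edges of $T$ cost exactly the distances between consecutive recorded cities. These cities therefore form a closed walk with the same cost as $T$. The walk meets every cluster, because $T$ enters every block. Keeping one occurrence of each city and shortcutting the others gives a g-tour $R$ with $\operatorname{cost}(R)\le\operatorname{cost}(T)$.

Conversely, let $R'$ be any g-tour; one exists because $G$ is complete. In each cluster $C_i$ choose a city $v_{i,j}$ on $R'$, and cover the block of $C_i$ by the path

$$a_{i,j}\to a_{i,j+1}\to\cdots\to a_{i,j+p_i-1}\to b_{i,j+p_i-1}\to\cdots\to b_{i,j+1}\to b_{i,j}.$$

Join these paths by external edges in the order in which $R'$ visits the chosen cities, breaking ties arbitrarily. The result is a tour $T'$ of $H$. Its cost is that of the closed walk through the chosen cities, which arises from $R'$ by deleting and repeating entries. Thus $\operatorname{cost}(T')\le\operatorname{cost}(R')$.

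If $T$ is optimal, then

$$\operatorname{cost}(R)\le\operatorname{cost}(T)\le\operatorname{cost}(T')\le\operatorname{cost}(R')$$

for every g-tour $R'$. So $R$ is optimal, and taking $R'=R$ shows that $\operatorname{cost}(R)=\operatorname{cost}(T)$. ∎

### 3.2. The single-visit transformation.

Suppose now that the clusters are nonintersecting. To obtain a one-to-one correspondence with the nonredundant g-tours, we must forbid repeated visits. We do so with a compressed form of the subgraph in [1], from which we take the auxiliary node $e_i$. The shift of the exit by one position is borrowed from [2].

We build a graph $H^*$ with one block for each cluster.

(i) If $p_i=1$, the block is a single node $c_{i,0}$.

(ii) If $p_i\ge2$, the block has a node $e_i$ and nodes $c_{i,j}$ and $f_{i,j}$, for $0\le j<p_i$. For every $j$, it has the internal edges of zero cost

$$c_{i,j}\leftrightarrow f_{i,j},\qquad f_{i,j}\leftrightarrow e_i,\qquad c_{i,j}\to f_{i,j+1},$$

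where $\leftrightarrow$ stands for two opposite edges.

(iii) For all $i\ne k$ and all $j$ and $l$, there is an external edge $c_{i,j-1}\to c_{k,l}$ of cost $d(v_{i,j},v_{k,l})$.

For $p_i\ge2$, let $t_{i,j}$ be the path

$$c_{i,j}\to f_{i,j}\to e_i\to f_{i,j+1}\to c_{i,j+1}\to\cdots\to f_{i,j+p_i-1}\to c_{i,j+p_i-1}.$$

For $p_i=1$, let $t_{i,0}$ be the single node $c_{i,0}$. In either case, $t_{i,j}$ covers its block, starts at $c_{i,j}$, and ends at $c_{i,j-1}$. Lemma 3 says that a tour has no other way through the block.

**Lemma 3.** *If a tour $T$ of $H^*$ enters $c_{i,j}$ by an external edge, then it continues along $t_{i,j}$.*

**Proof.** We omit the subscript $i$, and may assume that $p\ge2$ and, by symmetry, that $j=0$. The node $f_k$ can be left only for $c_k$ or $e$, and entered only from $c_k$, $c_{k-1}$, or $e$.

Since $c_0$ is entered from outside, $T$ uses $f_0\to e$, and hence uses $f_k\to c_k$ for every $k\ne0$. A tour contains no shorter cycle. So the successor of $e$ is some $f_l$ with $1\le l\le p-1$, and each $f_k$ with $k\notin\{0,l\}$ is entered from $c_{k-1}$. Thus $T$ contains

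$$f_0\to e\to f_l\to c_l\to\cdots\to f_{p-1}\to c_{p-1}.$$

The edge $c_{p-1}\to f_0$ would close this path into a shorter cycle, so $f_0$ is entered from $c_0$. Then $f_1$ is not entered from $c_0$, which forces $l=1$. ∎

Theorem 4 gives the correspondence.

**Theorem 4.** *Let $G$ be as in Section 2, with nonintersecting clusters. The tours of $H^*$ correspond one-to-one, with equal costs, to the nonredundant g-tours of $G$. An optimal tour corresponds to an optimal g-tour.*

**Proof.** A tour enters every block, so by Lemma 3 it consists of one path $t_{i,j}$ for each $i$, joined in some cyclic order. Conversely, every such choice of paths and order gives a tour. Replacing each $t_{i,j}$ by $v_{i,j}$ is therefore a bijection onto the nonredundant g-tours, and it preserves cost by (iii). Finally, shortcutting turns any g-tour into a nonredundant one of no greater cost, so a cheapest nonredundant g-tour is optimal. ∎

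## 4. Summary

For costs that satisfy the triangle inequality, the theorem of Lien, Ma, and Wah follows from the equivalence (1) and shortcutting, even when the clusters intersect. The transformation takes one step, produces $2N$ nodes in place of their $3N+m-1$, and uses no costs other than zero and the original distances. For nonintersecting clusters, one further lemma gives their one-to-one correspondence, with at most $2p+1$ nodes for a cluster of $p$ cities.
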